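\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\newcommand{\hv}{\hat v}
\newcommand{\hV}{\hat V}
\newcommand{\dd}{\mathrm{d}}

\title{EigenGame Without the Hierarchy:\\ Global Convergence and the Price of Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
EigenGame computes principal components as the equilibrium of a game whose players are ranked in advance. We determine what the ranking is needed for. It is not needed for correctness. If identical players penalize one another strongly enough, simultaneous gradient play converges to the individual principal components from almost every start, even though the game has no potential and has spurious strict Nash equilibria. The ranking is needed for speed. With eigengap $g$, ranked players converge on the time scale $1/g$. We prove that every smooth, coordinate-free rule that treats its vectors alike needs the time scale $1/g^2$, and that our symmetric game attains it. We also settle the uniqueness question left open for the original symmetric EigenGame: its penalty weight is exactly critical, and it has a continuum of strict Nash equilibria.
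\end{abstract}

\section{Introduction}

A method that learns $k$ principal components in parallel must decide which of its $k$ vectors learns which component. The usual solution is to decide beforehand. Deflation, Gram--Schmidt and the generalized Hebbian algorithm \citep{sanger} all rank the vectors. So does EigenGame \citep{eg}, in which each vector is a player that is rewarded for variance and penalized for correlation with the players ranked above it. The ranking also drives the analysis, since it reduces a $k$-player game to a chain of $k$ optimization problems.

\citet[Appendix M]{eg} tried removing it. In their symmetric game every player is penalized by every other. They showed that the principal components remain a Nash equilibrium and left open whether there are others. In their synthetic experiment this variant recovered at most one component. The neural network literature reports similar trouble. The classical symmetric rule learns only the principal subspace \citep{oja}, and symmetric rules that do separate the components slow down when eigenvalues are close \citep{mollera,mollerb}.

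Can identical players divide the components among themselves, and at what cost? We answer both questions in the full-batch setting. Our contributions are:
\begin{itemize}
\item \emph{Global convergence without a hierarchy.} Give the penalty a weight $\beta$. For every positive definite covariance with a gap after the $k$th eigenvalue, and all large $\beta$, gradient play finds the principal components from almost every start (Theorem~\ref{thm:flow}). After a shift of the covariance, any $\beta>1$ works, with a constant step size and time scale $O(1/g^2)$ (Theorem~\ref{thm:discrete}).
\item \emph{A matching lower bound for all symmetric rules.} No smooth symmetric rule, whether or not it comes from a game, improves on $1/g^2$. Any faster rule must prefer one ordering of the players to another (Theorems~\ref{thm:lower} and~\ref{thm:affine}).
\item \emph{The equilibria of the symmetric game.} At the original weight $\beta=1$ there is a continuum of them. For $\beta\ge k-1\ge 2$ we list them all and show that only the principal components are stable. The threshold $k-1$ is sharp (Theorem~\ref{thm:nash}).
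\end{itemize}
Thus the hierarchy is worth exactly one factor of the eigengap. The convergence theorems may also be of interest in game theory. The game is nonconcave and fully coupled, and it is not a potential game, so neither induction over the players nor the standard theory applies.

\section{PCA as a Symmetric Game}\label{sec:game}

Let $M\in\mathbb R^{d\times d}$ be a covariance matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $v_1,\dots,v_d$. Fix $2\le k<d$. We always assume $\lambda_k>\lambda_{k+1}$, and we write $g_i=\lambda_i-\lambda_{i+1}$ and $g=\min_{i\le k}g_i$. Player $i$ chooses a unit vector $\hv_i$, the $i$th column of $\hV$. A \emph{principal frame} is a profile of orthonormal eigenvectors for the top $k$ eigenvalues, in any order. Strictness of a Nash equilibrium is understood up to the sign of each vector. Unmarked matrix norms are operator norms.

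\paragraph{Player utilities.} For $M\succ0$ and $\beta>0$, define
\begin{equation}\label{eq:util}
u_i(\hV)=\hv_i^\top M\hv_i-\beta\sum_{j\ne i}\frac{(\hv_i^\top M\hv_j)^2}{\hv_j^\top M\hv_j}=\hv_i^\top M_{-i}\hv_i,\qquad
M_{-i}=M-\beta\sum_{j\ne i}\frac{M\hv_j\hv_j^\top M}{\hv_j^\top M\hv_j}.
\end{equation}
The symmetric game of \citet{eg} is the case $\beta=1$. Their ranked game also restricts the sum to $j<i$. Simultaneous gradient play is the flow
\begin{equation}\label{eq:flow}
\tfrac{\dd}{\dd t}\hv_i=M_{-i}\hv_i-u_i\hv_i,\qquad i=1,\dots,k.
\end{equation}

\paragraph{The original weight is critical.} Linearize (\ref{eq:flow}) at $\hv_i=v_i$. For $l>k$, the coordinate $\langle \hv_i,v_l\rangle$ decays at rate $\lambda_i-\lambda_l$. For $i<j\le k$, the pair $x=(\langle\hv_i,v_j\rangle,\langle\hv_j,v_i\rangle)$ obeys $\dot x=-\mathcal A x$, where, with $\Delta=\lambda_i-\lambda_j$,
\begin{equation}\label{eq:block}
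\mathcal A=\begin{pmatrix}\beta\lambda_j+\Delta&\beta\lambda_i\\ \beta\lambda_j&\beta\lambda_i-\Delta\end{pmatrix},\qquad
\Tr\mathcal A=\beta(\lambda_i+\lambda_j),\qquad \det\mathcal A=(\beta-1)\Delta^2 .
\end{equation}
When $g>0$, principal frames are therefore unstable for $\beta<1$ and attracting for $\beta>1$. At $\beta=1$ they have $\binom k2$ neutral directions, which is consistent with the reported failure.

Equation (\ref{eq:block}) also rules out a potential, even with player weights $w_i>0$. Symmetry of its Hessian would force $w_i\lambda_i=w_j\lambda_j$ here, and $w_i\lambda_j=w_j\lambda_i$ at the frame where the two players trade places.

\paragraph{Equilibria.} Let $y_i=M^{1/2}\hv_i/\|M^{1/2}\hv_i\|$ and $\gamma=1+1/\beta$.

\begin{theorem}[\textbf{Nash equilibria of the symmetric game}]\label{thm:nash}
Let $M\succ 0$ and $g>0$.
\begin{enumerate}
\item[(i)] Let $\beta=1$. Replacing $v_{k-1},v_k$ in $(v_1,\dots,v_k)$ by any orthonormal basis of their span gives a strict Nash equilibrium.
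\item[(ii)] Let $k\ge3$ and $\beta\ge k-1$. A profile is a Nash equilibrium if and only if the players split into groups with three properties.
\begin{itemize}
\item The groups span mutually orthogonal $M$-invariant subspaces $W$, each of dimension equal to the size of its group.
\item On each $W$ we have $\sum_iy_iy_i^\top=\gamma I-(u_W/\beta)M^{-1}$, where $u_W$ is the harmonic mean of the eigenvalues of $M|_W$.
\item No eigenvalue of $M$ on the orthogonal complement of all the groups exceeds $\min_Wu_W$.
\end{itemize}
Every partition of $\{v_1,\dots,v_k\}$ occurs in this way. Every Nash equilibrium other than a principal frame is linearly unstable under (\ref{eq:flow}).
\item[(iii)] Let $k\ge 3$ and $\beta<k-1$. For some such $M$, an open set of starts converges under (\ref{eq:flow}) to strict Nash equilibria that span only $k-1$ dimensions.
\end{enumerate}
\emph{See Appendix~\ref{app:nash} for the proof.}
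\end{theorem}

Part (i) answers the question of \citet{eg} in the negative. Part (ii) shows that a heavier penalty does not restore uniqueness. It is the dynamics that select the principal components.

\section{Method}

\paragraph{A symmetric algorithm.} Algorithm~\ref{alg} is the unprojected EigenGame update for the utilities (\ref{eq:util}). Every device runs the same program, which never refers to the device's index. There is no orthonormalization. We will run it on the shifted matrix $I+\epsilon M$, which has the same eigenvectors as $M$ and essentially the same cost per product.

\begin{algorithm}[h]
\caption{Symmetric EigenGame}\label{alg}
\begin{algorithmic}
\State Input: a positive definite matrix $M$, unit vectors $\hv_1,\dots,\hv_k$, weight $\beta$, step size $\eta$.
\For{each round, for all players $i$ simultaneously}
\State $z_i\gets\hv_i+\eta M\Big(\hv_i-\beta\sum_{j\ne i}\frac{\hv_i^\top M\hv_j}{\hv_j^\top M\hv_j}\hv_j\Big)$
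\State $\hv_i\gets z_i/\|z_i\|$, and send $\hv_i$ to the other players
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Measuring speed.} Suppose the Jacobian of an iteration at a fixed point has spectral radius $\varrho$. Its \emph{relaxation time} is $\tau=1/(1-\varrho)$, with $\tau=\infty$ if $\varrho\ge1$. When $\varrho<1$, it is the worst-case asymptotic contraction factor per round \citep[Section 10.1]{or}. Each further digit of accuracy then costs on the order of $\tau$ rounds.

The ranked game is our baseline. Its Jacobian is block triangular. With Riemannian gradient steps, the diagonal blocks have eigenvalues $1-\eta\lambda_i$ and $1-\eta(\lambda_i-\lambda_l)$ for $l>i$. The step size $\eta=1/\lambda_1$ gives
\begin{equation}\label{eq:ranked}
\tau_{\rm ranked}=\lambda_1/g .
\end{equation}

\section{Convergence of Symmetric EigenGame}

Both theorems in this section allow repeated eigenvalues among the top $k$.

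\begin{theorem}[\textbf{Global convergence}]\label{thm:flow}
Let $M\succ0$. There is a $\beta_0$, depending only on $k$ and $\lambda_1/\lambda_d$, such that for every $\beta\ge\beta_0$ the flow (\ref{eq:flow}) converges to a principal frame from almost every start.
\end{theorem}

\begin{theorem}[\textbf{Global convergence with the optimal gap dependence}]\label{thm:discrete}
For every $\beta>1$ there is a $c>0$, depending only on $\beta$, with the following property. Let $0\preceq M\preceq I$, $\rho\ge1$, $0<\epsilon\le c/\rho$ and $0<\eta\le c/\rho^2$. Run Algorithm~\ref{alg} on $I+\epsilon M$. From almost every start with $\min\{k,\cond(\hV^\top\hV)\}\le\rho$, the iterates converge to a principal frame of $M$. If $g>0$, the relaxation time there satisfies
\[
\tau\le \frac{1}{c\,\eta\,\epsilon^2g^2}.
\]
\emph{Both theorems are proved in Appendix~\ref{app:conv}.}
\end{theorem}

The choice $\rho=k$ covers almost every start. If $d\ge2k$ and the players start independently and uniformly, then $\cond(\hV^\top\hV)$ is bounded by an absolute constant except with probability exponentially small in $d$ \citep{ds}. In that case $\beta=2$ gives $\tau=O(1/g^2)$ with a constant that depends on neither $k$ nor $d$.

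\paragraph{A potential with relative error.} The proof has three steps. First, the penalties make the players nearly uncorrelated and keep them so.

Second, we construct a Lyapunov function on that region. This is the main difficulty. An obvious candidate is $\sum_i\log(\hv_i^\top M\hv_i)-\beta\sum_{i<j}\langle y_i,y_j\rangle^2$, but its gradient agrees with the suitably scaled utility gradients only up to an additive error. Such an error cannot exclude cycling near the manifolds of spurious equilibria. Lemma~\ref{lem:pot} constructs a function whose error is \emph{proportional to the utility gradients themselves}. It rests on the fact that three natural $k\times k$ matrices commute up to an error of that size.

Third, every limit other than a principal frame is unstable (Lemma~\ref{lem:unstable}), so it is reached only from a null set of starts.

\section{The Price of Symmetry}\label{sec:lower}

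The square in (\ref{eq:block}) is not caused by our choice of utilities. Define a \emph{rule} to be any $C^3$ update $\hV\gets T(\hV,M)$ on $k$-tuples of unit vectors that fixes every orthonormal frame of eigenvectors and does not depend on coordinates or signs:
\[
T(Q\hV D,QMQ^\top)=Q\,T(\hV,M)\,D\quad\text{for all orthogonal $Q$ and all diagonal sign matrices $D$.}
\]
The rule is \emph{symmetric} if this also holds when $D$ is a permutation matrix. A rule may be centralized, and it need not come from any utility.

Fix $M_0\succ0$ with $g_i=0$ for exactly one $i<k$, and open the tie:
\[
M_s=M_0+\tfrac s2\big(v_iv_i^\top-v_{i+1}v_{i+1}^\top\big).
\]
For small $s>0$, the matrix $M_s$ has $g=s$. The principal frames of $M_0$ form a finite union $\mathcal C$ of circles. We say that a rule \emph{solves the tie} if, for $M_0$, almost every start converges to a point of $\mathcal C$, and the Jacobian at those points has all eigenvalues but one inside the open unit disc. The rule of Theorem~\ref{thm:discrete} with $\rho=k$ is an example, by (\ref{eq:block}).

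\begin{theorem}[\textbf{Symmetric rules need time $1/g^2$}]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] For every rule there is a $c>0$ such that, for each small $g>0$, the following holds for $M_g$. Either $\tau\ge c/g^2$ at $(v_1,\dots,v_k)$, or the frame with players $i$ and $i+1$ exchanged is linearly unstable. For a symmetric rule, $\tau\ge c/g^2$ always.
\item[(b)] Let a symmetric rule solve the tie. Run it on $M_g$ from independent uniform starts for $t(g)$ rounds, where $t(g)\to\infty$ and $t(g)=o(1/g^2)$ as $g\to0$. Then its output converges in law to the uniform distribution on $\mathcal C$.
\end{enumerate}
\end{theorem}

Part (a) says that any rule as fast as (\ref{eq:ranked}) enforces an order between the two players. Part (b) concerns constant accuracy and typical starts. After $o(1/g^2)$ rounds, a symmetric rule separates $v_i$ from $v_{i+1}$ no better than a random guess in their plane.

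The constant in (a) depends on the rule. For updates that are affine in $M$, and hence have unbiased one-sample estimates, there is an explicit bound. It holds even if the rule is tuned to the spectrum.

\begin{theorem}[\textbf{An explicit bound}]\label{thm:affine}
Let a symmetric rule normalize the columns of $\hV+\mathcal F(\hV,M)$, where $\mathcal F$ is tangent to the spheres and affine in $M$. For every $M$ with $g>0$,
\[
\tau\ \ge\ \frac12\max_{i<k}\Big(\frac{\min\{\lambda_1-\lambda_{i+1},\ \lambda_i-\lambda_k\}}{g_i}\Big)^2 .
\]
\end{theorem}

For example, if $\lambda_j=k+2-j$ for $j\le k+1$, then $\tau\ge\lfloor k/2\rfloor^2/2$, while $\tau_{\rm ranked}=k+1$. The spurious equilibria are also a general consequence of symmetry.

\begin{proposition}\label{prop:spurious}
Suppose gradient play in a smooth game is a symmetric rule that solves the tie. Suppose that, for $M_0$, the points of $\mathcal C$ are strict Nash equilibria at which each player's own Hessian is negative definite. Then for all small $g$ the game for $M_g$ has a strict Nash equilibrium in which two players are at angle $\pi/4+O(g)$ from the lines of both $v_i$ and $v_{i+1}$.
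\end{proposition}

The results of this section are proved in Appendix~\ref{app:lower}. They do not cover schemes that build a ranking at run time, for instance by sorting the players or drawing random identifiers.

\section{Related Work}

Later EigenGames keep the ranking. This includes the unbiased variant \citep{unloaded}, the extensions to generalized eigenproblems \citep{gep,chapman}, and parallel deflation \citep{liao}. Other methods break symmetry with fixed unequal weights \citep{brockett,xu}. \citet{bao} show that two weighted autoencoder losses are ill-conditioned.

Among symmetric methods, the subspace rule of \citet{oja} converges globally, but only to some basis of the principal subspace \citep{yhm}. The closest work to ours is that of \citet{mollera,mollerb}, who derives symmetric rules for individual components from a single objective and studies their fixed points and stability. M\"oller observes slow convergence for close eigenvalues and mitigates it with an extra term. Theorem~\ref{thm:lower} shows that such a slowdown is unavoidable. We know of no earlier lower bound for all symmetric rules, and of no earlier convergence theorem for an EigenGame without a ranking.

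Several of our tools are borrowed. Parity arguments are standard in equivariant bifurcation theory \citep{gss}. The similarity of Jacobians at symmetry-related equilibria is noted for games by \citet{mahesh}. For $M=I$, our flow descends the frame potential of \citet{bf}. \citet{cop} study games that are close to potential games in an additive sense, and obtain convergence to neighborhoods of equilibria. \citet{mrs} show that gradient play can avoid Nash equilibria. The final step of our convergence proof follows \citet{ama}, \citet{lee} and \citet{pp}.

\section{Conclusion}

Identical players can compute principal components, and the price is a time scale of $1/g^2$ in place of $1/g$. Our results are theoretical, and they leave three questions open.

\textbf{Threshold.} Does $\beta\ge k-1$ give almost global convergence for every $M$ when $k\ge3$? Theorem~\ref{thm:nash} excludes stable spurious Nash equilibria in that range, but not other attractors.

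\textbf{Transients.} Our upper bound concerns the asymptotic rate. We do not bound the time spent near saddles.

\textbf{Streaming.} Minibatch gradients of (\ref{eq:util}) are biased, as in the ranked game. It would be useful to extend Lemma~\ref{lem:pot} to an unbiased symmetric update.

\appendix

\section{Correlation Coordinates}\label{app:coord}

In Appendices~\ref{app:coord}--\ref{app:conv}, $M\succ0$ is the matrix on which the game is played. The map $\hv_i\mapsto y_i$ is an analytic diffeomorphism of the sphere, so we may work with $Y=(y_1,\dots,y_k)$. Put
\[
A=M^{-1},\quad S=YY^\top,\quad G=Y^\top Y=I+H,\quad K=Y^\top AY,\quad U=\diag(u_i),
\]
\[
B=I-\beta H,\qquad \tilde B=(1+\beta)I-\beta S,\qquad a_i=K_{ii},\qquad b_i=(GB)_{ii}=1-\beta(H^2)_{ii}.
\]
The matrix $H$ has zero diagonal, $\tilde BY=YB$, and $a_i=1/(\hv_i^\top M\hv_i)$. From (\ref{eq:util}),
\begin{equation}\label{eq:Mi}
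u_i=b_i/a_i,\qquad M_{-i}=M^{1/2}\big(\tilde B-\beta(I-y_iy_i^\top)\big)M^{1/2}.
\end{equation}
Hence a round of Algorithm~\ref{alg} replaces $Y$ by $(I+\eta M\tilde B)Y$ and normalizes the columns. The flow (\ref{eq:flow}) becomes
\begin{equation}\label{eq:F}
\dot Y=F:=MYB-Y\diag(p),\qquad p_i=y_i^\top M\tilde By_i .
\end{equation}
Define the \emph{residual}
\begin{equation}\label{eq:N}
N=YB-AYU,\qquad r=\|N\|_F .
\end{equation}
Its columns satisfy $n_i\perp y_i$, and the columns of $F$ are $(I-y_iy_i^\top)Mn_i$. Therefore
\begin{equation}\label{eq:NF}
\langle N,F\rangle=\sum_in_i^\top Mn_i\ge\lambda_dr^2,\qquad\|F\|_F\le\lambda_1r .
\end{equation}
So the rest points are the zeros of $N$, and $p_i=u_i$ there. Let $J$ denote the Jacobian of $F$ at a rest point. If the utilities there are positive, the Jacobian of Algorithm~\ref{alg} is $I+J_\eta$, where $J_\eta$ is $J$ with the output of player $i$ multiplied by $\eta/(1+\eta u_i)$.

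\section{Unstable Rest Points}

\begin{lemma}\label{lem:unstable}
Consider a rest point at which $U\succ0$, $G\succ0$, and the two smallest eigenvalues of $G$ sum to more than $\gamma$. Group the players by utility. The groups span mutually orthogonal $M$-invariant subspaces, and $\tilde B=uA$ on the span of the group with utility $u$. If the rest point is not a principal frame, then $J$ and $J_\eta$ each have a positive eigenvalue.
\end{lemma}

\begin{proof}
\emph{Structure.} Since $N=0$, we have $GB=KU$. The left side is symmetric, so $U$ commutes with $K$, and hence with $GB=\beta G(\gamma I-G)$. The map $\sigma\mapsto\sigma(\gamma-\sigma)$ is injective on the spectrum of $G$, so $U$ commutes with $G$. Thus different groups are orthogonal. The span $W$ of a group is then $\tilde B$-invariant. The identity $\tilde By_i=uAy_i$ gives $\tilde B=uA$ on $W$, so $W$ is $M$-invariant.

\emph{Wrong subspace.} Let $e$ be an eigenvector of $M$ orthogonal to all $y_i$, with eigenvalue $\lambda_e$. A perturbation $ez^\top$ changes neither $G$ nor $p$ to first order, so
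\begin{equation}\label{eq:tail}
J(ez^\top)=e\,\big((\lambda_eB-U)z\big)^\top .
\end{equation}
Suppose the range of $Y$ is not the top-$k$ eigenspace. Then we can choose $e$ with $\lambda_e>\lambda$, for some eigenvalue $\lambda$ of $M$ on the range of $Y$. Since $AY=YBU^{-1}$, some $z\ne0$ satisfies $Bz=Uz/\lambda$. Then $z^\top(\lambda_eB-U)z>0$. So the symmetric matrix $\lambda_eB-U$ has a positive eigenvalue, and so does its product with any positive diagonal matrix.

\emph{Wrong basis.} Now suppose the range of $Y$ is the top-$k$ eigenspace. If every $y_i$ is an eigenvector of $M$, it is also an eigenvector of $S$. Then $SY=YG$ forces $G=I$, and we have a principal frame. Otherwise, choose a group containing a vector $y_j$ that is not an eigenvector of $M$. Moving this group within its span $W$ leaves the other players at rest. We may therefore restrict all matrices to the group and to $W$, which makes $Y$ square and invertible. On these perturbations $J_\eta$ is a positive multiple of $J$. Because $M\tilde B=uI$ on $W$,
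\begin{equation}\label{eq:inW}
(J\xi)_i=-\beta(I-y_iy_i^\top)M\,\dd S[\xi]\,y_i,\qquad \dd S[\xi]=\xi Y^\top+Y\xi^\top .
\end{equation}

Work in an eigenbasis of $M|_W$, with eigenvalues $\lambda_a$. In this basis $S=\diag(\sigma_a)$, where $\sigma_a=\gamma-u/(\beta\lambda_a)$, and the $\sigma_a$ are eigenvalues of $G$. Put $t_{ab}=\lambda_a\sigma_b+\lambda_b\sigma_a>0$. For $\zeta\ge0$, define the symmetric matrix
\[
\Xi(\zeta)_{il}=\sum_{a,b}\frac{\lambda_a+\lambda_b}{t_{ab}+\zeta}\,Y_{ai}Y_{bi}Y_{al}Y_{bl}.
\]
The matrix $S^{-1/2}Y$ is orthogonal. So the numbers $q_a=Y_{aj}^2/\sigma_a$ satisfy $\sum_aq_a=1$, as well as $\sum_aq_a\sigma_a=1$. Consequently
\begin{align*}
\Xi(0)_{jj}-1&=\sum_{a,b}q_aq_b\Big(\frac{\sigma_a\sigma_b(\lambda_a+\lambda_b)}{t_{ab}}-\frac{\sigma_a+\sigma_b}2\Big)
=\sum_{a,b}q_aq_b\frac{(\sigma_a-\sigma_b)(\lambda_a\sigma_b-\lambda_b\sigma_a)}{2t_{ab}}\\
&=\sum_{a,b}q_aq_b\frac{\beta\lambda_a\lambda_b}{2u\,t_{ab}}(\sigma_a-\sigma_b)^2(\sigma_a+\sigma_b-\gamma)>0 .
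\end{align*}
The inequality is strict because $y_j$ has weight on two distinct eigenvalues.

Since $\Xi(\zeta)\to0$ as $\zeta\to\infty$, there are $\zeta>0$ and $w\ne0$ with $\Xi(\zeta)w=w$. Set $Z_{ab}=2(Y\diag(w)Y^\top)_{ab}/(t_{ab}+\zeta)$. Then $Z\neq0$, $y_i^\top MZy_i=w_i$, and
\[
\zeta Z=2Y\diag(w)Y^\top-MZS-SZM .
\]
The tangent vector with columns $\xi_i=w_iy_i-MZy_i$ therefore has $\dd S[\xi]=\zeta Z\ne0$. By (\ref{eq:inW}), $J\xi=\beta\zeta\xi$.
\end{proof}

\section{Nash Proof}\label{app:nash}

A profile is a Nash equilibrium exactly when each $\hv_i$ is a top eigenvector of $M_{-i}$. It is strict when these top eigenvalues are simple.

\paragraph{Part (i).} Let $\hv_{k-1},\hv_k$ be an orthonormal basis of $W=\mathrm{span}(v_{k-1},v_k)$. Every $M_{-i}$ preserves $W$ and each remaining eigenline of $M$. On $W$, the matrix $M_{-k}$ annihilates $\hv_{k-1}$. Hence $\hv_k$ is an eigenvector of it, with eigenvalue $\lambda_{k-1}\lambda_k/(\hv_{k-1}^\top M\hv_{k-1})\ge\lambda_k$. The other eigenvalues of $M_{-k}$ are $0$ and $\lambda_l$ for $l>k$. The same argument applies to player $k-1$. For $i\le k-2$, the matrix $M_{-i}$ has eigenvalue $\lambda_i$ at $v_i$, and its other eigenvalues are at most $\lambda_{k-1}$.

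\paragraph{Part (ii).} A Nash equilibrium is a rest point. It has $U\succ0$, because any player can move to a $y_i$ orthogonal to all the others. As before, $GB=KU$, and $K$ commutes with $U$. So $GB$ is positive semidefinite, with kernel $\ker K=\ker G$. Every eigenvalue of $G$ is therefore less than $\gamma$, and $\gamma\le k/(k-1)$. Since $\Tr G=k$, the smallest eigenvalue exceeds $k-(k-1)\gamma\ge0$. The two smallest sum to more than $k-(k-2)\gamma\ge\gamma$.

Lemma~\ref{lem:unstable} now gives the group structure and the instability claim. Taking the trace of $\tilde B=uA$ on $W$ shows that $u=u_W$.

Next take any profile with the first two listed properties, and a player $i$ in the group spanning $W$. By (\ref{eq:Mi}), on $W$ we have
\begin{equation}\label{eq:own}
M_{-i}=u_WI-\beta M^{1/2}(I-y_iy_i^\top)M^{1/2}.
\end{equation}
This has the simple top eigenvalue $u_W$, attained at $\hv_i$. On the span $W'$ of another group, $M_{-i}=u_{W'}I-\beta M\preceq0$, because a harmonic mean of at most $k-1$ numbers is at most $k-1$ times the smallest. On the orthogonal complement of all the groups, $M_{-i}=M$. So the profile is a Nash equilibrium exactly when the third property holds.

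Finally, let $W$ be spanned by $n$ of the vectors $v_1,\dots,v_k$. On $W$, the matrix $\gamma I-(u_W/\beta)A$ has trace $n$. It is positive definite, since it is the identity if $n=1$, and $u_W/\lambda_a<n\le\beta+1$ otherwise. By the Schur--Horn theorem, some matrix with unit diagonal has the same spectrum. That matrix is the Gram matrix of $n$ unit vectors in $W$, and an orthogonal transformation makes $\sum y_iy_i^\top$ equal to the required matrix. Since $u_W\ge\lambda_k>\lambda_{k+1}$, every partition yields a strict equilibrium.

\paragraph{Part (iii).} Let $W=\mathrm{span}(v_1,\dots,v_{k-1})$ and $u=(k-1-\beta)/\sum_{a<k}\lambda_a^{-1}>0$. Let $\mathcal N$ be the set of profiles of $k$ vectors in $W$ with $S=\gamma I-(u/\beta)A$ on $W$. This matrix has trace $k$, as it must. The points of $\mathcal N$ are rest points with all utilities equal to $u$. Formulas (\ref{eq:tail}), (\ref{eq:inW}) and (\ref{eq:own}) hold there, with $u$ in place of $u_W$. Choose $\lambda_k<u/(1+\beta)$. Then these points are strict Nash equilibria, and $\lambda_eB-U\prec0$ for every eigenvector $e\perp W$.

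First suppose $M=I$ on $W$. The vertices of a regular simplex form a point of $\mathcal N$. They span $W$ and no two are orthogonal, so a symmetric matrix on $W$ that has all of them as eigenvectors is scalar. The adjoint of $\dd S$ is $Z\mapsto\big(2(I-y_iy_i^\top)Zy_i\big)_i$. Hence $\dd S$ maps onto the traceless symmetric matrices on $W$, and $\mathcal N$ is locally a manifold with tangent space $\ker \dd S$. By (\ref{eq:inW}), $J=-\frac\beta2\dd S^*\dd S$ on perturbations inside $W$. So all but $\dim\mathcal N$ eigenvalues of $J$ are negative.

Now perturb $\lambda_1,\dots,\lambda_{k-1}$ slightly to make them distinct. By the submersion theorem, $\mathcal N$ persists with the same dimension. The remaining eigenvalues of $J$ stay in the open left half-plane. Every trajectory that starts close enough to a point of such a manifold of rest points converges to a point of it \citep{psz}. \qed

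\section{A Potential with Relative Error}

\begin{lemma}\label{lem:pot}
Fix $\kappa,K_0\ge1$ and $\beta_1>1$. There are $\theta_0,C>0$, depending only on these three numbers, with the following property. Let $I\preceq M\preceq\kappa I$, $\beta\ge\beta_1$ and $\theta\le\min\{\theta_0,K_0/\beta\}$. On the region $\|H\|\le\theta$ there is a smooth function $\Phi$, analytic near every rest point, such that for all tangent vectors $\xi$,
\begin{equation}\label{eq:pot}
\big|\dd\Phi[\xi]-2\langle N,\xi\rangle\big|\le C\theta\,r\,\big(\|\xi\|_F+\beta\|\dd G[\xi]\|_F\big).
\end{equation}
\end{lemma}

\begin{proof}
Here $X=O(r)$ refers to the Frobenius norm of $X$, and constants depend only on $\kappa,K_0,\beta_1$. We use two facts about symmetric matrices $X,X'$. If $f$ is Lipschitz on their spectra, then comparing entries in their eigenbases gives
\begin{equation}\label{eq:lip}
\|f(X)Z-Zf(X')\|_F\le\mathrm{Lip}(f)\,\|XZ-ZX'\|_F\quad\text{for every }Z.
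\end{equation}
Duhamel's formula gives the Trotter bound $\|e^Xe^{X'}-e^{X+X'}\|_F\le\frac12e^{\|X\|+\|X'\|}\|[X,X']\|_F$.

For small $\theta_0$ we have $b_i\in[\frac12,1]$, so $u_i\in[\frac12,\kappa]$. Also $\|B\|\le1+K_0$. Let $Q=YG^{-1/2}$, $P=QQ^\top$ and $\hat A=Q^\top AQ$. The spectrum of $\hat A$ lies in $[1/\kappa,1]$. Fix a smooth Lipschitz function $\psi$ on $\mathbb R$ that equals $\log$ on $[1/(4\kappa),2\kappa]$.

\emph{Step 1: $B$, $\hat A$ and $U$ nearly commute.} Multiplying (\ref{eq:N}) by $I-P$ and by $Y^\top$ gives
\begin{equation}\label{eq:two}
(I-P)AQ=O(r),\qquad GB=KU+O(r).
\end{equation}
Since $GB$ is symmetric, $[K,U]=O(r)$, and hence $[GB,U]=O(r)$. For two eigenvalues $\sigma,\sigma'$ of $G$, the corresponding eigenvalues of $GB$ differ by $\sigma+\sigma'-\gamma$ times the difference of those of $B$. This factor is at least $1-1/\beta_1-2\theta_0$, which is positive for small $\theta_0$. So $B$, and with it $G^{1/2}$, is a Lipschitz function of $GB$. By (\ref{eq:lip}), $[G^{1/2},U]=O(r)$. Substituting $K=G^{1/2}\hat AG^{1/2}$ in (\ref{eq:two}) now gives
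\begin{equation}\label{eq:BAU}
B=\hat AU+O(r).
\end{equation}
Since $B$ is symmetric, $[\hat A,U]=O(r)$. It follows that $\beta[H,\hat A]=-[B,\hat A]=O(r)$.

By (\ref{eq:lip}) and the Trotter bound, $B=\exp(\log\hat A+\log U)+O(r)$. This exponential is symmetric, with spectrum in $[1/(2\kappa),\kappa]$. Applying $\psi$ and using (\ref{eq:lip}) with $Z=I$, we obtain
\begin{equation}\label{eq:logU}
\log U=\psi(B)-\log\hat A+O(r).
\end{equation}

\emph{Step 2: an exact identity.} For tangent $\xi$,
\[
2\langle N,\xi\rangle=-\tfrac\beta2\,\dd\Tr H^2-\sum_ib_i\,\dd\log a_i .
\]
Substituting $\log a_i=\log b_i-\log u_i$ and $\dd b_i=-\beta\,\dd(H^2)_{ii}$ gives
\begin{equation}\label{eq:exact}
2\langle N,\xi\rangle=\dd\Big(\tfrac\beta2\Tr H^2+\sum_ib_i\log u_i\Big)+\beta\Tr\big(\log U\;\dd(H^2)\big).
\end{equation}
Only the last term fails to be a differential, and (\ref{eq:logU}) lets us integrate it approximately. Choose $\Psi$ with $\Psi'(x)=2\beta x\,\psi(1-\beta x)$, so that $\dd\Tr\Psi(H)=\beta\Tr(\psi(B)\,\dd(H^2))$. Define
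\begin{equation}\label{eq:Phi}
\Phi=\tfrac\beta2\Tr H^2+\sum_ib_i\log u_i+\Tr\Psi(H)-\beta\Tr\big(H^2\log\hat A\big).
\end{equation}
By (\ref{eq:logU}), (\ref{eq:exact}) and $\|\dd(H^2)\|_F\le2\theta\|\dd G\|_F$,
\[
\dd\Phi[\xi]-2\langle N,\xi\rangle=-\beta\Tr\big(H^2\,\dd\log\hat A\big)+O\big(\beta\theta r\|\dd G\|_F\big).
\]

\emph{Step 3: the remaining term.} The matrix $\omega=Q^\top \dd Q$ is skew, and $\|\dd Q\|_F=O(\|\xi\|_F)$. We have
\[
\dd\hat A=[\hat A,\omega]+E+E^\top,\qquad E=\dd Q^\top(I-P)AQ .
\]
The commutator contributes $[\log\hat A,\omega]$ to $\dd\log\hat A$. By Step 1 and (\ref{eq:lip}),
\[
\beta\Tr\big(H^2[\log\hat A,\omega]\big)=\beta\Tr\big([H^2,\log\hat A]\,\omega\big)=O(\theta r\|\xi\|_F).
\]
By (\ref{eq:two}), $E$ has nuclear norm $O(r\|\xi\|_F)$. The derivative of the logarithm at $\hat A$ is $X\mapsto\int_0^\infty(\hat A+tI)^{-1}X(\hat A+tI)^{-1}\dd t$, which multiplies nuclear norms by at most $\kappa$. So $E+E^\top$ contributes $O(\beta\theta^2r\|\xi\|_F)=O(\theta r\|\xi\|_F)$. This proves (\ref{eq:pot}).

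At a rest point, $B=\exp(\log\hat A+\log U)$ has its spectrum in the interior of the interval where $\psi=\log$. So $\Phi$ is analytic nearby.
\end{proof}

\section{Convergence Proof}\label{app:conv}

\subsection{Two standard facts}

\paragraph{Convergence to a point.} Suppose a trajectory stays in a compact set on which a smooth function $L$ has gradient $O(r)$. Suppose also that $L$ is analytic near every rest point, that the speed of the trajectory is $O(r)$, and that $L$ gains at least a constant times $r^2$ per unit time or per round. Then the trajectory converges to a rest point.

We recall the argument from \citet{ama}. Since $L$ is bounded, the trajectory accumulates at a rest point, where $L$ takes its limiting value $L^*$. Near that point the \L{}ojasiewicz inequality gives $|L^*-L|^a=O(r)$ for some $a\in(0,1)$. So $(L^*-L)^{1-a}$ decreases by at least a constant times the distance traveled. The trajectory therefore eventually stays near the point, has finite length, and converges to it.

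\paragraph{Avoiding unstable points.} For a local diffeomorphism, the starts whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set. Indeed, by the center-stable manifold theorem \citep[Theorem III.7]{shub}, each such fixed point has a neighborhood in which all orbits that never leave lie on a $C^1$ disc of positive codimension. Countably many of these neighborhoods cover all such fixed points, and preimages of null sets are null \citep{lee,pp}. For a flow, apply this to the time-one map.

\subsection{Proof of Theorem~\ref{thm:flow}}

Rescale so that $I\preceq M\preceq\kappa I$. Constants may depend on $k$ and $\kappa$, but not on $\beta$.

\paragraph{Decorrelation.} Almost every start has $\det G>0$. Let $P$ be the projector onto the range of $Y$. By (\ref{eq:F}),
\[
\tfrac{\dd}{\dd t}\log\det G=2\Tr\big(M\tilde B(P-S)\big)=2\beta\Tr\big(M(P-S)^2\big)+2\Tr\big(M(P-S)\big).
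\]
The right side is at least $2\beta\|H\|_F^2-2\kappa\sqrt k\|H\|_F$. This is at least $\beta\zeta^2$ whenever $\|H\|_F\ge\zeta:=2\kappa\sqrt k/\beta$.

Now $-\log\det G=\sum_x(x-\log(1+x))$, where the sum is over the eigenvalues of $H$. For small $\zeta$, the bound $\|H\|_F\le\zeta$ implies $-\log\det G\le\zeta^2$, which in turn implies $\|H\|_F\le2\zeta$. So the trajectory enters the set $\{-\log\det G\le\zeta^2\}$ and stays there. For large $\beta$, Lemma~\ref{lem:pot} then applies with $\theta=2\zeta$ and $K_0=4\kappa\sqrt k$.

\paragraph{A Lyapunov function.} Let $\Gamma=\dot G$. This matrix has zero diagonal and is $O(r)$. By (\ref{eq:NF}) and (\ref{eq:pot}), for some constant $C_1$,
\[
\dot\Phi\ge2r^2-O(r^2/\beta)-C_1r\|\Gamma\|_F .
\]
To absorb the last term, put $R=Y^\top MY\succeq I/2$. Then $\Gamma=RB+BR-G\diag(p)-\diag(p)G$. Here $B$ and $p$ are bounded, $\dot B=-\beta\Gamma$, $\dot p=O(\beta r)$ and $H=O(1/\beta)$. Hence
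\[
\dot\Gamma=-\beta(R\Gamma+\Gamma R)-2\diag(\dot p)+O(r).
\]
The diagonal term is orthogonal to $\Gamma$, so $\frac{\dd}{\dd t}\|\Gamma\|_F^2\le-2\beta\|\Gamma\|_F^2+O(r^2)$. Set
\[
L=\Phi-\frac{C_1^2}{4\beta}\|\Gamma\|_F^2 .
\]
Since $C_1r\|\Gamma\|_F\le\frac12r^2+\frac12C_1^2\|\Gamma\|_F^2$, we get $\dot L\ge(\frac32-O(1/\beta))r^2\ge r^2$ for large $\beta$. For fixed $\beta$, the gradient of $L$ is at most a constant times $r$.

By the first fact, the trajectory converges to a rest point with $\|H\|\le\theta$. For large $\beta$, this point satisfies the hypotheses of Lemma~\ref{lem:unstable}. By the second fact, it is a principal frame for almost every start. \qed

\subsection{Proof of Theorem~\ref{thm:discrete}}

From here $M$ denotes the shifted matrix, so $I\preceq M\preceq(1+\epsilon)I$. Constants depend only on $\beta$. Almost every admissible start has $G\succ0$ and $\min\{k,\cond G\}\le4\rho$.

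\paragraph{Decorrelation.} Let $1+x_+$ and $1-x_-$ be the extreme eigenvalues of $G$. Then $x_+\ge0$ and $0\le x_-<1$. Assume $\|G\|\le4\rho$, and put $h=\eta\beta/(1+\eta)$. Before normalization, the next iterate is
\[
(I+\eta M\tilde B)Y=(1+\eta)\big(I+\eta(M-I)\tilde B(I+\eta\tilde B)^{-1}\big)\,Y(I-hH).
\]
The first matrix factor changes singular values and column norms by factors $1+O(h\epsilon\|G\|)$.

The squared singular values of $Y(I-hH)$ are $(1+x)(1-hx)^2$, where $x$ ranges over the spectrum of $H$. For small $c$, this expression is positive and increasing in $x$. The squared column norms of $Y(I-hH)$ are
\[
1-2h(H^2)_{ii}+h^2(H^2G)_{ii}\in[\,1-2hx_+x_-,\ 1\,].
\]
Here we used $(H^2)_{ii}\le x_+x_-$, which follows from $(x_+I-H)(x_-I+H)\succeq0$. The next Gram matrix $G'$ therefore satisfies
\begin{align*}
\log\frac{\cond G'}{\cond G}&\le2\log\frac{1-hx_+}{1+hx_-}-\log(1-2hx_+x_-)+O(h\epsilon\|G\|)\\
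&\le-2h(x_++x_--x_+x_-)+O\big(h^2\|H\|^2+h\epsilon\|G\|\big).
\end{align*}
Let $m=\min\{1,\|H\|\}$. We have $x_++x_--x_+x_-\ge m$, $\|H\|^2\le16\rho^2m$ and $\|G\|\le1+4\rho m$. For small $c$, this gives
\begin{equation}\label{eq:cond}
\log\cond G'\le\log\cond G-hm+O(h\epsilon).
\end{equation}
Thus $\cond G$ shrinks by a fixed factor while $\|H\|$ exceeds a suitable constant times $\epsilon$. Otherwise $\cond G'\le1+O(\epsilon)$. Since $\|G\|\le\min\{k,\cond G\}$, the assumption $\|G\|\le4\rho$ persists. After finitely many rounds we have $\|H\|\le\theta=O(\epsilon)$ forever.

\paragraph{Ascent.} Apply Lemma~\ref{lem:pot} with $\kappa=2$, $K_0=1$ and $\beta_1=\beta$. Its error term is now $O(\epsilon r\|\xi\|_F)$. Let $Y(t)$ be the result of one round with step size $t\in[0,\eta]$. By (\ref{eq:cond}), this curve stays in the region $\|H\|\le\theta$ if the constant in $\theta$ is chosen large enough.

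Column $i$ of $Y(t)$ is the normalization of $y_i+\frac{t}{1+tp_i}F_i$. So $Y'(t)=F+O(\eta r)$ in Frobenius norm. The residual is $O(1)$-Lipschitz in this norm along the curve, so $N(Y(t))=N+O(\eta r)$. Integrating (\ref{eq:pot}) and using (\ref{eq:NF}),
\[
\Phi(Y(\eta))-\Phi(Y)\ge\eta r^2\big(2-O(\eta+\epsilon)\big)\ge\eta r^2 .
\]
By the first fact, the iterates converge to a rest point. For small $c$, it satisfies the hypotheses of Lemma~\ref{lem:unstable}, because $\gamma<2$. Where $\|G\|<5\rho$, the derivative of the update is $\xi\mapsto\xi+O(\eta\rho\|\xi\|_F)$, so the update is a local diffeomorphism there. By the second fact, the limit is a principal frame for almost every admissible start.

\paragraph{Rate.} The top $k$ gaps of the shifted matrix are at least $\epsilon g$. Each $2\times2$ block of $-J_\eta$ is similar to (\ref{eq:block}) with its rows multiplied by numbers in $[\eta/2,\eta]$. Its off-diagonal entries are positive, so its eigenvalues are real. Its trace is positive and $O(\eta)$, and its determinant is at least $(\beta-1)(\eta\epsilon g)^2/4$. So both eigenvalues lie in $[c\eta\epsilon^2g^2,1]$. The other eigenvalues of $-J_\eta$ lie in $[\eta\epsilon g/2,\eta]$. \qed

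\section{Lower Bound Proofs}\label{app:lower}

Let $V=(v_1,\dots,v_k)$, and let $O_\phi$ rotate the plane of $v_i,v_{i+1}$ by the angle $\phi$. Then $O_{\pi/2}M_sO_{\pi/2}^\top=M_{-s}$. Let $D$ be the signed transposition of players $i$ and $i+1$ for which the map $\Pi(\hV)=O_{\pi/2}\hV D$ fixes every point of the circle $\{O_\phi V\}$. A symmetric rule satisfies
\begin{equation}\label{eq:parity}
T(\Pi\hV,M_{-s})=\Pi\,T(\hV,M_s).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $\mathcal J(s)$ be the Jacobian of $T(\cdot,M_s)$ at $V$, and let $\varrho(s)$ be its spectral radius. At $s=0$ the circle consists of fixed points, so $\mathcal J(0)$ has the eigenvalue $1$. Let $n$ be its algebraic multiplicity, and let $\mathcal P(s)$ be the Riesz projector onto the $n$ eigenvalues of $\mathcal J(s)$ near $1$. Their product is
\[
q(s)=\det\big(I+(\mathcal J(s)-I)\mathcal P(s)\big).
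\]
This is a real $C^2$ function with $q(0)=1$, so $q(g)+q(-g)\ge2-Cg^2$.

If $\varrho(-g)\le1$, then $q(-g)\le1$, and hence $\varrho(g)\ge q(g)^{1/n}\ge1-Cg^2$. If $\varrho(-g)>1$, the exchanged frame is unstable for $M_g$, because its Jacobian is similar to $\mathcal J(-g)$. For a symmetric rule, (\ref{eq:parity}) gives $\varrho(g)=\varrho(-g)$. So $\tau\ge1/(Cg^2)$ in both cases.
\end{proof}

For symmetric rules this proof uses only a $C^2$ family of Jacobians, a curve of fixed points at $s=0$, and the identity $\varrho(s)=\varrho(-s)$. It therefore also applies to unnormalized vectors and to rules with a fixed momentum parameter.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
All circles in $\mathcal C$ are related by signed permutations of the players, so consider the one through $V$. Choose a slice $\chi(n)$ through $V$ tangent to the stable subspace of $\mathcal J(0)$. Use the coordinates $\hV=O_\phi\chi(n)$ near the circle. In a suitable norm, for small $|n|$ and $g$, one round gives
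\[
|n'|\le\varrho_1|n|+O(g),\qquad \phi'=\phi+g\,a(\phi)+O(|n|^2+g^2),
\]
with $\varrho_1<1$. Here $a(\phi)$ is the component of $\partial_sT(O_\phi V,M_s)|_{s=0}$ along the circle, taken parallel to the stable subspace.

Differentiating (\ref{eq:parity}) in $s$ shows that $\dd\Pi$ negates this vector. But $\dd\Pi$ fixes the tangent to the circle. It also preserves the stable subspace, because it commutes with the Jacobian at $s=0$. Hence $a(\phi)=-a(\phi)=0$. Summing the recursions, an orbit that is within a small distance $\zeta$ of $\mathcal C$ moves by $O(\zeta+g+g^2t)$ in the next $t$ rounds.

For $M_0$, the orbit of the random start has a limit $\hV_\infty\in\mathcal C$. Its law is invariant under the rotations $O_\phi$ and under signed permutations. These act transitively on $\mathcal C$, so the law is uniform. Choose $t_0$ so that this orbit is within $\zeta$ of $\hV_\infty$ at time $t_0$ with probability at least $1-\zeta$. On that event, for small $g$, the orbit for $M_g$ is within $2\zeta$ of $\hV_\infty$ at time $t_0$. At time $t(g)$ it is within $O(\zeta+g+g^2t(g))$. Let $g\to0$ and then $\zeta\to0$.
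\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spurious}]
Reflect $v_{i+1}$, and apply the signed transposition of players that returns $O_{\pi/4}V$ to itself. This involution commutes with $T(\cdot,M_s)$ for every $s$, and it reverses the circle. So $T(\cdot,M_s)$ preserves its manifold of fixed points. On that manifold, the Jacobian at $O_{\pi/4}V$ for $s=0$ does not have the eigenvalue $1$. The implicit function theorem gives a fixed point of $T(\cdot,M_g)$ within $O(g)$ of $O_{\pi/4}V$.

There, each player is at a critical point of its own utility. A nondegenerate maximum that is unique up to sign persists under small $C^2$ perturbations, and it is the only critical point nearby. So the profile is a strict Nash equilibrium.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
Fix the eigenvectors, and regard the eigenvalues as free variables in any order. The Jacobian at $V$ is $I+\dd\mathcal F$. It commutes with each reflection of an eigenvector $v_l$, combined with a sign change of player $l$ when $l\le k$. So for $a<b\le k$ it preserves the plane with coordinates $(\langle\hv_a,v_b\rangle,\langle\hv_b,v_a\rangle)$. Write this block as $I-\mathcal A_{ab}$, and let $t_{ab}$ and $\delta_{ab}$ be the trace and determinant of $\mathcal A_{ab}$.

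The determinant $\delta_{ab}$ is a polynomial of degree at most two in the eigenvalues. It vanishes when $\lambda_a=\lambda_b$, because of the circle of fixed points. By symmetry of the rule, it is unchanged when $\lambda_a$ and $\lambda_b$ are exchanged. The trace is affine and has the same invariance. Using also the other permutations of the players, we obtain
\[
\delta_{ab}=c_0(\lambda_a-\lambda_b)^2,\qquad t_{ab}=c_1(\lambda_a+\lambda_b)+c_2(\lambda),
\]
where $c_0$, $c_1$ and $c_2(\lambda)$ do not depend on the pair.

Assume $\tau<\infty$. Every eigenvalue of $\mathcal A_{ab}$ has real part at least $1/\tau$. Hence $t_{ab}>0$ and $\delta_{ab}\ge t_{ab}/(2\tau)$, so $c_0>0$. Also, $\det(I-\mathcal A_{ab})<1$ gives $\delta_{ab}<t_{ab}$. Depending on the sign of $c_1$, we have $t_{i,i+1}\ge t_{1,i+1}$ or $t_{i,i+1}\ge t_{i,k}$. Therefore
\[
2\tau c_0g_i^2\ \ge\ t_{i,i+1}\ \ge\ c_0\min\{\lambda_1-\lambda_{i+1},\ \lambda_i-\lambda_k\}^2 .\qedhere
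\]
\end{proof}

\end{document}
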